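# Pixel Complexity of Collaborative Sparse Hyperspectral Unmixing in Strong Noise: $l_0$ Search Versus Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collaborative sparse unmixing selects from a spectral library a few endmembers shared by all pixels. Experiments suggest that the $l_0$ norm improves noise resistance, but exact $l_0$ minimization is NP-hard. This paper determines how much noise resistance is lost by requiring polynomial time. We assume flat Dirichlet abundances, a mean spectrum whose sparsest representation is unique with a margin, and a noise level $\sigma\ge1$ in units of the width of the endmember simplex. The bounds are worst-case over libraries and ignore factors polynomial in the library dimensions and the aspect ratio of the simplex. Firstly, for white Gaussian noise and fixed margins, the optimal number of pixels grows as $\sigma^2$, which an $l_0$ search on the mean spectrum attains. If NP $\ne$ RP, the optimal exponent for polynomial-time algorithms is 4. We also determine both exponents when the margins shrink as powers of $\sigma$. Secondly, suppose that the noise density is unknown, has mean zero, and lies within a factor $1\pm\eta$ of the Gaussian density for a fixed $\eta\in(0,1]$. The $l_0$ search still needs only $\sigma^2$ pixels, while, if NP $\ne$ RP, no polynomial-time algorithm succeeds with any polynomial number of pixels.**

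***Index Terms*—Hyperspectral image, collaborative sparse unmixing, $l_0$ norm, sample complexity, NP-hardness, SNR wall.**

## I. Introduction

A pixel of a hyperspectral image usually covers several materials, and its spectrum is modeled as a convex combination of their signatures plus noise [1]. Sparse unmixing looks for these signatures in a known library [2]. Its collaborative form uses the fact that all pixels share the same few endmembers [3]. The natural criterion is then the number of selected spectra, which is NP-hard to minimize even for one pixel [4].

Most algorithms therefore use a convex penalty or a greedy rule. Shi, Shi, Zhou and Xu [5] kept the $l_0$ count and handled it by row hard thresholding inside the alternating direction method of multipliers. On Dirichlet mixtures in white noise, their algorithm CSUnL0 was more accurate than convex methods, also when the endmembers were very similar. They attributed this noise resistance to the $l_0$ norm, and they aimed to obtain it in polynomial time. This leads to two questions. How much noise can the $l_0$ principle tolerate when many pixels collaborate? How much of that tolerance can an efficient algorithm keep?

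NP-hardness alone does not answer them. With enough random pixels, subspace methods find the endmembers in polynomial time [6]–[8]. Third moments identify a simplex even without a library [9], [10], and sample bounds for noisy simplices are given in [11]. These works do not compare efficient and unrestricted uses of a library. In other statistical problems, such comparisons mostly rest on average-case conjectures such as planted clique [12], [13].

Two results under worst-case assumptions are closest to ours. Zhang, Wainwright and Jordan [14] proved a gap in the prediction error of single-vector sparse regression, measured by a restricted eigenvalue. Blanc, Koch, Strassle and Tan [15] derived sample-complexity gaps from NP-hardness for specially built concept classes in PAC learning. Neither treats many measurement vectors with random coefficients.

This paper answers both questions at the level of exponents, for worst-case libraries in the strong-noise Dirichlet model of Section II. Let $\delta$ be the margin by which the mean spectrum identifies the scene, and let $\tau\ge\delta$ bound from below the distance between true and false spectra. There are two contributions:

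1. In white Gaussian noise, the optimal number of pixels is $\min\{\sigma^2/\delta^2,\ \sigma^6/\tau^2\}$. If NP $\ne$ RP, the optimum for polynomial-time algorithms is $\min\{\sigma^4/\delta^2,\ \sigma^6/\tau^2\}$. With fixed margins, a tenfold increase in the number of pixels thus buys 10 dB for $l_0$ search and 5 dB for the best efficient algorithm.

2. If the zero-mean noise density is known only up to a fixed relative error, however small, and NP $\ne$ RP, the gap exceeds every polynomial. This is a computational counterpart of the signal-to-noise ratio (SNR) walls of Tandra and Sahai [16].

The estimators are standard or simple variants of known ones. What is new is the matching computational lower bounds. They come from a library in which the mean spectrum encodes an NP-hard problem, while the remaining statistics of the image can be imitated without solving that problem. As in [15], the imitation cannot be detected from the allowed number of samples. We also use the known expansion of Gaussian divergences in moments [17], [18]. Montanari [19] observed, in another setting, that a statistic can determine a parameter and still be hard to invert.

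Section II sets up the model. Section III gives the estimators, the library and the main theorems. Section IV discusses their meaning and scope, and Section V concludes. The proofs are in the Appendix.

## II. Sparse Unmixing Model in Strong Noise

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]\in\mathbb R^{L\times m}$ be a library with $L$ bands. A *scene* is a set $S$ of $r\ge3$ columns. We observe $K$ pixels

$$\mathbf y_k=\mathbf A_S\mathbf x_k+\mathbf n_k,\qquad k=1,\dots,K. \tag{1}$$

Each $\mathbf x_k$ is uniform on the simplex $\{\mathbf x\ge0,\ \sum_i x_i=1\}$, which is the flat Dirichlet law. All abundance and noise vectors are independent. The task is to output $S$.

Write $\boldsymbol\mu=\frac1r\sum_{i\in S}\mathbf a_i$ for the mean spectrum. For $0<\delta\le\tau\le1$ we assume the following.

- **(A1)** The endmembers are affinely independent. Their simplex has diameter at most $\kappa$, and it contains every point of its affine hull within distance 1 of $\boldsymbol\mu$.
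- **(A2)** Every $T\ne S$ with $|T|\le r$ satisfies $\operatorname{dist}(\boldsymbol\mu,\operatorname{conv}\mathbf A_T)\ge\delta$.
- **(A3)** $\|\mathbf a_i-\mathbf a_j\|\ge\tau$ for all $i\in S$ and $j\notin S$.

Condition (A1) fixes the unit of length, so $\kappa$ is an aspect ratio. Condition (A2) says that the $l_0$ problem for the mean spectrum has a unique, stable solution. It implies (A3) with $\tau=\delta$ (see Appendix A), so (A3) only records any additional separation. No coherence or restricted isometry condition is imposed.

Let $\varphi_\sigma$ be the density of $N(0,\sigma^2\mathbf I)$, with $\sigma\ge1$. For $\eta\in[0,1]$, define the set of probability densities

$$\mathcal N(\sigma,\eta)=\{\nu:\ \nu\text{ has mean zero and }|\nu-\varphi_\sigma|\le\eta\varphi_\sigma\text{ everywhere}\}. \tag{2}$$

The noise vectors have a common density $\nu\in\mathcal N(\sigma,\eta)$. It is unknown to the algorithm and may depend on the scene. The case $\eta=0$ is white Gaussian noise.

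An algorithm receives the pixels, $\mathbf A$, and $r,\delta,\tau,\kappa,\sigma,\eta$. A *polynomial-time* algorithm may be randomized and reads real numbers to polynomially many bits, as in [14]. Its running time is polynomial in $K$ and in the length of the other inputs.

**Definition 1.** *Fix rational numbers $\alpha\ge\beta\ge0$, $\gamma\ge0$ and $\eta_0\in[0,1]$, and put*

$$\delta=\sigma^{-\alpha},\qquad \tau=\sigma^{-\beta},\qquad \eta=\eta_0\sigma^{-\gamma}. \tag{3}$$

*An algorithm achieves the exponent $\theta\ge0$ if, for some polynomial $p$, it outputs $S$ with probability at least $2/3$ whenever $K\ge p(L,m,\kappa)\sigma^\theta$. This must hold for all $\sigma\ge1$, all libraries and scenes satisfying (A1)–(A3), and all $\nu\in\mathcal N(\sigma,\eta)$.*

The assumption NP $\ne$ RP means that satisfiability has no randomized polynomial-time algorithm. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\mathbf g$ for an independent standard Gaussian vector.

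## III. Pixel Complexity of Collaborative Sparse Unmixing

In this section we first give three selection rules. We then construct the hard library and use it to show that the rules have optimal exponents.

### A. Selection rules

Put $\mathbf b_i=\mathbf a_i-\boldsymbol\mu$ and $\mathbf M_d=\sum_{i\in S}\mathbf b_i^{\otimes d}$. For a spectrum $\mathbf a$, let $\mathbf b=\mathbf a-\boldsymbol\mu$ and $\mathbf v=\mathbf M_2^+\mathbf b$, where $+$ denotes the pseudoinverse. Define

$$\Phi(\mathbf a)=\Big\|\mathbf M_3(\mathbf v,\mathbf v,\cdot)-\big(1-\tfrac2r\big)\mathbf b\Big\|+\Big|\langle\mathbf v,\mathbf b\rangle-1+\tfrac1r\Big|. \tag{4}$$

Appendix A shows that the zeros of $\Phi$ are exactly the endmembers.

**Algorithm 1** Pseudo-code for the three selection rules

1. Compute the sample mean $\hat{\boldsymbol\mu}$ and the sample central moment tensors $\hat{\mathbf C}_2$ and $\hat{\mathbf C}_3$.
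2. Set $\hat{\mathbf M}_2=r(r+1)(\hat{\mathbf C}_2-\sigma^2\mathbf I)$ and $\hat{\mathbf M}_3=\frac12r(r+1)(r+2)\hat{\mathbf C}_3$.
3. Let $\hat{\boldsymbol\Pi}$ project onto the top $r-1$ eigenvectors of $\hat{\mathbf M}_2$. Let $\hat\Phi$ be (4) computed from $\hat{\boldsymbol\mu}$, $\hat{\boldsymbol\Pi}\hat{\mathbf M}_2\hat{\boldsymbol\Pi}$ and $\hat{\mathbf M}_3$.
4. Set $J=\{j:\|\mathbf a_j-\hat{\boldsymbol\mu}\|\le\kappa+1\}$.
5. **Rule 1 ($l_0$ search):** output a smallest $T$ with $\operatorname{dist}(\hat{\boldsymbol\mu},\operatorname{conv}\mathbf A_T)<\delta/2$.
6. **Rule 2 (subspace):** output $\{j\in J:\|(\mathbf I-\hat{\boldsymbol\Pi})(\mathbf a_j-\hat{\boldsymbol\mu})\|<\delta/2\}$.
7. **Rule 3 (third moment):** output $\{j\in J:\hat\Phi(\mathbf a_j)<\tau/(12\sqrt r\,\kappa)\}$.

Rule 2 is the affine form of the MUSIC method [6]–[8], and Rule 3 uses the moment identities of [9], [10]. Both run in polynomial time. Rule 1 is an exhaustive search.

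**Theorem 1.** *There is a polynomial $p=p(L,\kappa)$ with the following property. Assume (1), (A1)–(A3), $\sigma\ge1$ and $\nu\in\mathcal N(\sigma,\eta)$. With probability at least $0.9$:*

1. *Rule 1 outputs $S$ if $K\ge p\,\sigma^2/\delta^2$.*
2. *Rule 2 outputs $S$ if $\min\{K,\eta^{-2}\}\ge p\,\sigma^4/\delta^2$.*
3. *Rule 3 outputs $S$ if $\min\{K,\eta^{-2}\}\ge p\,\sigma^6/\tau^2$.*

*Proof.* See Appendix A. □

### B. Description of the hard library

Let $\mathbf H$ be an integer $\ell\times N$ matrix with columns $\mathbf h_i$. We encode the problem of solving $\mathbf H\mathbf z=\mathbf t$ with $\mathbf z\in\{0,1\}^N$. Choose an integer $\omega\ge\max\{5,\|\mathbf H\|\}$ and put

$$r=3N,\qquad \Lambda=r\omega,\qquad \kappa=4\omega\Lambda.$$

In $\mathbb R^3$, let $\mathbf e_s$ be the coordinate vectors, let $\mathbf c_s=\mathbf e_s-\frac13\mathbf 1$, and let $\mathbf Z$ be the cyclic shift. The matrix

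$$\mathbf Q=\frac{(1+\tau)\mathbf I+\tau(1+\tau)\mathbf Z-\tau\mathbf Z^2}{1+\tau+\tau^2} \tag{5}$$

is a rotation about $\mathbf 1$ through an angle of order $\tau$.

The $L=9N+\ell$ bands form three parts. The first has a block of three bands for each $i\le N$. The second has a block of three bands for each pair $(i,u)$ with $u\in\{0,1\}$. The third has $\ell$ bands. The library consists of the $m=6N$ spectra

$$\mathbf a_{i,u,s}=\Lambda\big(\ \mathbf Q^u\mathbf e_s\text{ in block }i\ ;\ \ \delta\mathbf c_s\text{ in block }(i,u)\ ;\ \ \delta u\,\mathbf h_i\ \big),\qquad s=1,2,3, \tag{6}$$

with zeros in all other blocks. A binary vector $\mathbf z$ defines the scene $S_{\mathbf z}=\{(i,z_i,s):i\le N,\ s\le3\}$.

Each bit thus chooses one of two triangles. In the first part, the two triangles have equal first and second moments. The second part forces a sparse representation of the mean to use whole triangles. The third part checks the equations.

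For bounded random vectors $U$ and $V$, write

$$\Delta_d=\|\mathbb EU^{\otimes d}-\mathbb EV^{\otimes d}\|_F .$$

**Lemma 1.** *Suppose that $\mathbf z$ is the only binary solution of $\mathbf H\mathbf z=\mathbf t$. Then $S_{\mathbf z}$ satisfies (A1)–(A3), and $\boldsymbol\mu=\omega(\mathbf 1;\mathbf 0;3\delta\mathbf t)$. Let $\mathbf x$ be flat Dirichlet, and put*

$$\boldsymbol\xi=\mathbf x-\tfrac1r\mathbf 1,\qquad U=\mathbf A_{S_{\mathbf z}}\boldsymbol\xi,\qquad V=\Lambda(\boldsymbol\xi;\mathbf 0;\mathbf 0).$$

*Then $U$ and $V$ have mean zero and norm at most $\kappa$, and*

$$\Delta_2\le\delta(2\kappa)^2,\qquad \Delta_d\le\tau(2\kappa)^d\quad(d\ge3). \tag{7}$$

*Proof.* See Appendix B. □

A true pixel is $\boldsymbol\mu+U+\mathbf n$. The imitation $\boldsymbol\mu+V+\sigma\mathbf g$ can be generated from $\mathbf t$ without knowing $\mathbf z$. The next two lemmas compare their laws. The first is standard [17], [18], and we include its short proof.

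**Lemma 2.** *If $U$ and $V$ are bounded and $\mathbb EV=0$, then*

$$\chi^2(U+\sigma\mathbf g\,\|\,V+\sigma\mathbf g)\le e^{\mathbb E\|V\|^2/(2\sigma^2)}\sum_{d\ge1}\frac{\Delta_d^2}{d!\,\sigma^{2d}}. \tag{8}$$

*Proof.* See Appendix C. □

The second lemma shows that a small change of the noise density can make the difference exponentially small. Its proof turns a signed deconvolution into a true density. Signed kernels are used for a related purpose in [20].

**Lemma 3.** *Let $N$ be a positive integer with $3L\le4^N$, and put $R=\sigma/(5N)$. Let $U,V\in\mathbb R^L$ have mean zero and norm at most $R$. Suppose that $\Delta_d\le\zeta R^d$ for all $d\ge2$, where $0<8\zeta\le\eta\le1$. Then there is $\nu\in\mathcal N(\sigma,\eta)$ such that, for an independent $\mathbf n\sim\nu$, the total variation distance satisfies*

$$\operatorname{TV}(U+\mathbf n,\ V+\sigma\mathbf g)\le2L\,4^{-N}. \tag{9}$$

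*Proof.* See Appendix D. □

### C. Statistical and computational limits

For the parameters in (3), define

$$\theta_{\rm stat}=\min\{2+2\alpha,\ 6+2\beta\},\qquad \theta_{\rm poly}=\min\{4+2\alpha,\ 6+2\beta\}. \tag{10}$$

**Theorem 2.** *Let the noise be white Gaussian, that is, $\eta_0=0$ in Definition 1.*

1. *The smallest exponent achieved by any algorithm is $\theta_{\rm stat}$.*
2. *If NP $\ne$ RP, the smallest exponent achieved by a polynomial-time algorithm is $\theta_{\rm poly}$.*

**Theorem 3.** *Let $\eta_0>0$ in Definition 1. Rule 1 achieves the exponent $2+2\alpha$. If $2\gamma<\theta_{\rm poly}$ and NP $\ne$ RP, no polynomial-time algorithm achieves any finite exponent. In particular, this holds for every fixed uncertainty $\eta\in(0,1]$.*

The threshold for $\gamma$ is tight in the following sense. If $2\gamma>\theta_{\rm poly}$ and $\sigma$ exceeds a polynomial in $L$ and $\kappa$, then Theorem 1 shows that Rule 2 or Rule 3 succeeds with $p\,\sigma^{\theta_{\rm poly}}$ pixels.

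**Note 1.** *The computational lower bounds of Theorems 2 and 3 have two stronger forms.*

1. *If NP $\not\subseteq$ P/poly, they hold even when the library and parameters may be preprocessed, in unlimited time, into a string of polynomial length.*
2. *Assume the randomized exponential time hypothesis [21]: 3-SAT on $N_0$ variables has no randomized $2^{o(N_0)}$-time algorithm. Then they hold even when restricted to instances with $L,m,\kappa\le(\log\sigma)^C$, for a constant $C$.*

*Proof.* Theorems 2 and 3 and Note 1 are proved in Appendix E. □

## IV. Discussion

### A. Value of the library

Table I separates the three regimes of Theorem 2.

TABLE I. OPTIMAL EXPONENTS IN WHITE NOISE

| Range | Unlimited time | Polynomial time (NP $\ne$ RP) |
|---|---|---|
| $\alpha-\beta\le1$ | $2+2\alpha$ (Rule 1) | $4+2\alpha$ (Rule 2) |
| $1<\alpha-\beta<2$ | $2+2\alpha$ (Rule 1) | $6+2\beta$ (Rule 3) |
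| $\alpha-\beta\ge2$ | $6+2\beta$ (Rule 3) | $6+2\beta$ (Rule 3) |

The first row includes fixed margins and the case $\tau=\delta$. There, efficiency costs a factor $\sigma^2$ in pixels, and the classical subspace method has the best exponent among efficient algorithms.

Rule 3 uses the library only as a list of points at which to evaluate $\hat\Phi$, a function estimated from the pixels. In the second row, therefore, the $l_0$ margin improves the statistical exponent but gives no improvement to efficient algorithms. In the third row it improves neither exponent.

### B. Other libraries

The imitation step applies to every library. Take $U=\mathbf A_S\mathbf x-\boldsymbol\mu$ and $V=0$ in Lemma 2. For $\sigma\ge\kappa$, the divergence is at most $(\kappa/\sigma)^4$. By (14) below, $K\le(\sigma/\kappa)^4/18$ pixels in white noise are within total variation $1/6$ of $K$ noisy copies of $\boldsymbol\mu$.

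An algorithm that succeeds with this many pixels can thus find $S$ from the single vector $\boldsymbol\mu$, with probability at least $1/2$. Hence an efficient method can work with so few pixels on a given library only if the one-pixel problem for its mean spectra is easy.

### C. Scope

The lower bounds apply to every polynomial-time method, including CSUnL0 with a polynomial iteration limit. Rule 1 is an $l_0$ problem for the mean spectrum. We do not claim that the pixelwise objective of [5] has the same exponent.

The condition $\sigma\ge1$ compares the noise with the differences between endmembers, so the results concern scenes of similar materials. Translating the library, or rescaling it together with the noise, leaves the problem unchanged. The libraries (6) can therefore be placed in the reflectance range $[0,1]$, with an arbitrarily high nominal SNR.

These libraries are nevertheless constructed, and we make no claim that a particular measured library is hard. The polynomial factors have not been optimized, so the theorems give growth rates rather than numerical thresholds.

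## V. Conclusion

For worst-case libraries, flat Dirichlet abundances and strong white noise, we have determined the optimal pixel exponents of sparse unmixing, with and without a polynomial time limit. The computational bounds assume only NP $\ne$ RP. With fixed margins, the exponents are 2 for $l_0$ search and 4 for efficient algorithms. A small uncertainty in the zero-mean noise density leaves $l_0$ search at exponent 2 and rules out every finite exponent in polynomial time. In this model, the $l_0$ principle has a provable advantage in noise resistance, and no efficient algorithm keeps all of it on every library.

## APPENDIX

### A. Proof of Theorem 1

Write $f\lesssim g$ if $f/g$ is bounded by a universal polynomial in $L$ and $\kappa$. Note that $r\le L+1$ and $\kappa\ge2$.

*Moment estimates.* For $\sum_i c_i=0$, the flat Dirichlet law satisfies

$$\mathbb E\langle\mathbf c,\mathbf x\rangle^2=\frac{\sum_i c_i^2}{r(r+1)},\qquad \mathbb E\langle\mathbf c,\mathbf x\rangle^3=\frac{2\sum_i c_i^3}{r(r+1)(r+2)}.$$

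Second and third central moments add over independent vectors. Hence those of a pixel are

$$\frac{\mathbf M_2}{r(r+1)}+\mathbb E\mathbf n^{\otimes2}\qquad\text{and}\qquad\frac{2\mathbf M_3}{r(r+1)(r+2)}+\mathbb E\mathbf n^{\otimes3}.$$

By (2), $\|\mathbb E\mathbf n^{\otimes2}-\sigma^2\mathbf I\|_F\lesssim\eta\sigma^2$ and $\|\mathbb E\mathbf n^{\otimes3}\|_F\lesssim\eta\sigma^3$.

Since $\nu\le2\varphi_\sigma$ and $\sigma\ge1$, we have $\mathbb E\|\mathbf y-\boldsymbol\mu\|^{2d}\lesssim\sigma^{2d}$ for $d\le3$. By Chebyshev's inequality, with probability at least $0.9$ the empirical moments about $\boldsymbol\mu$ of orders $d=1,2,3$ have Frobenius errors $\lesssim\sigma^d/\sqrt K$. Recentering at $\hat{\boldsymbol\mu}$ adds terms that contain a factor $\hat{\boldsymbol\mu}-\boldsymbol\mu$, and these obey the same bound. Therefore

$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\lesssim\frac{\sigma}{\sqrt K},\qquad\|\hat{\mathbf M}_d-\mathbf M_d\|_F\lesssim\sigma^d\big(K^{-1/2}+\eta\big),\quad d=2,3. \tag{11}$$

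We work on this event.

*Rule 1.* For $p$ large enough, $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|<\delta/2$. Then $S$ is feasible, and by (A2) no other set of size at most $r$ is feasible.

*Rule 2.* Let $\boldsymbol\Pi$ project onto the span of the $\mathbf b_i$, $i\in S$. For a unit vector $\mathbf u$ in this span, (A1) gives $\max_i\langle\mathbf u,\mathbf b_i\rangle\ge1$. Thus $\mathbf M_2$ has rank $r-1$ and $\mathbf M_2\succeq\boldsymbol\Pi$.

Take $j\notin S$. Let $\mathbf a'=\sum_{i\in S}w_i\mathbf a_i$, with $\sum_i w_i=1$, be the projection of $\mathbf a_j$ onto the affine hull of the scene. Put $t=1/(r\max_iw_i)\le1$. The point

$$t\mathbf a_j+\sum_{i\in S}\big(\tfrac1r-tw_i\big)\mathbf a_i=\boldsymbol\mu+t(\mathbf a_j-\mathbf a')$$

is a convex combination that omits at least one endmember. By (A2), $\|\mathbf a_j-\mathbf a'\|\ge\delta$. So $\|(\mathbf I-\boldsymbol\Pi)(\mathbf a_j-\boldsymbol\mu)\|$ is zero on $S$ and at least $\delta$ off $S$.

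Suppose that the errors of $\hat{\boldsymbol\mu}$ and $\hat{\mathbf M}_2$ are at most $\varepsilon\le1/4$. Then $S\subseteq J$, and the Davis–Kahan theorem [22] gives $\|\hat{\boldsymbol\Pi}-\boldsymbol\Pi\|\le\varepsilon/(1-\varepsilon)\le2\varepsilon$. On $J$, the statistic of Rule 2 is within $(2\kappa+3)\varepsilon$ of its true value. By (11), this is less than $\delta/2$ under the stated condition.

*Rule 3.* Let $\mathbf w$ be the barycentric coordinates of the projection of $\mathbf a$ onto the affine hull, and let $\mathbf B=[\mathbf b_i]_{i\in S}$. The matrix $\mathbf B^T\mathbf M_2^+\mathbf B$ projects onto $\mathbf 1^\perp$, so $\langle\mathbf b_i,\mathbf v\rangle=w_i-1/r$. Put $q_i=w_i^2-w_i$. Using $\sum_i\mathbf b_i=0$ and $\sum_iw_i=1$, we obtain

$$\Phi(\mathbf a)=\big\|\mathbf B\mathbf q-(1-\tfrac2r)(\mathbf I-\boldsymbol\Pi)\mathbf b\big\|+\Big|\sum_iq_i\Big|.$$

This vanishes at every endmember. The two vectors inside the norm are orthogonal, the nonzero singular values of $\mathbf B$ are at least 1, and $r\ge3$. Hence $\|\mathbf q\|\le\Phi(\mathbf a)$ and $\|(\mathbf I-\boldsymbol\Pi)\mathbf b\|\le3\Phi(\mathbf a)$.

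Suppose that $\Phi(\mathbf a)\le\tau/(6\sqrt r\,\kappa)$. Each $w_i$ is within $2|q_i|$ of $\{0,1\}$, so $\mathbf w$ is within $2\Phi(\mathbf a)$ of a binary vector. The coordinate sum of that vector differs from 1 by at most $2\sqrt r\,\Phi(\mathbf a)<1$. It is therefore a coordinate vector, say the $i$th. Since $\|\mathbf B\|\le\sqrt r\,\kappa$,

$$\|\mathbf a-\mathbf a_i\|\le(2\sqrt r\,\kappa+3)\,\Phi(\mathbf a)<\tau.$$

By (A3), every $j\notin S$ thus has $\Phi(\mathbf a_j)>\tau/(6\sqrt r\,\kappa)$.

Now let all errors in (11) be at most $\varepsilon\le1/4$. The matrix $\hat{\boldsymbol\Pi}\hat{\mathbf M}_2\hat{\boldsymbol\Pi}$ is within $2\varepsilon$ of $\mathbf M_2$, and its $r-1$ nonzero eigenvalues are at least $3/4$. Wedin's bound [22] states that $\|\mathbf X^+-\mathbf Y^+\|\le2\|\mathbf X^+\|\|\mathbf Y^+\|\|\mathbf X-\mathbf Y\|$ for matrices of equal rank. So the two pseudoinverses differ by at most $6\varepsilon$.

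The two expressions inside (4) are polynomials of bounded degree in $\mathbf b$, $\mathbf M_2^+$ and $\mathbf M_3$, whose norms are $\lesssim1$ on $J$. Hence $|\hat\Phi-\Phi|\lesssim\varepsilon$ on $J$. By (11), this is less than $\tau/(12\sqrt r\,\kappa)$ under the stated condition. □

### B. Proof of Lemma 1

The three coefficients in (5) have sum 1 and sum of squares 1, so their pairwise products sum to zero. Thus $\mathbf Q$ is orthogonal and $\mathbf Q\mathbf 1=\mathbf 1$. Together with $\sum_s\mathbf c_s=0$, this gives the formula for $\boldsymbol\mu$.

*Condition (A3).* Put $D=1+\tau+\tau^2\in[1,3]$. The squared distances from $\mathbf Q\mathbf e_s$ to the three coordinate vectors are $2\tau^2/D$, $2/D$ and $2+2\tau/D$. So distinct spectra are at least $\Lambda\tau\sqrt{2/3}\ge\tau$ apart.

*Condition (A1).* Each spectrum has norm at most $\Lambda\sqrt{2+\omega^2}\le\kappa/2$, which bounds the diameter. The first part of $\mathbf A_{S_{\mathbf z}}$ is $\Lambda\mathbf O$, where $\mathbf O$ is orthogonal and $\mathbf O\mathbf 1=\mathbf 1$. Hence the endmembers are independent. A point of their affine hull within distance 1 of $\boldsymbol\mu$ has all its weights within $1/\Lambda\le1/r$ of $1/r$, so it lies in the simplex.

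*Condition (A2).* Suppose that a convex combination supported on $T$, with $|T|\le r$, is at distance less than $\delta$ from $\boldsymbol\mu$. Multiply its weights by $r$ and call them $W_{i,u,s}$. Put $W_{i,u}=\sum_sW_{i,u,s}$ and $W_i=W_{i,0}+W_{i,1}$. The residual

$$\boldsymbol\rho=\frac1\Lambda\Big(\sum_{i,u,s}W_{i,u,s}\mathbf a_{i,u,s}-r\boldsymbol\mu\Big)$$

has norm less than $\delta/\omega$. We examine its three parts.

(1) The coordinates of block $i$ sum to $W_i-3$. Hence

$$\Big(\sum_i(W_i-3)^2\Big)^{1/2}\le\sqrt3/\omega<0.4. \tag{12}$$

For each $i$ we can therefore choose $u_i$ with $W_{i,u_i}\ge1.3$.

(2) Block $(i,u_i)$ has entries $\delta(W_{i,u_i,s}-W_{i,u_i}/3)$. Thus $W_{i,u_i,s}>1.3/3-1/5>0$ for every $s$. So $T$ contains $S_{\mathbf u}$, and $|T|\le3N$ forces $T=S_{\mathbf u}$.

(3) The third part now equals $\delta\big(3\mathbf H(\mathbf u-\mathbf z)+\sum_i(W_i-3)u_i\mathbf h_i\big)$. By (12), the last sum has norm at most $\sqrt3$. Hence $3\|\mathbf H(\mathbf u-\mathbf z)\|<\sqrt3+1/5<3$.

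Since $\mathbf H(\mathbf u-\mathbf z)$ is an integer vector, it is zero. By uniqueness, $\mathbf u=\mathbf z$ and $T=S_{\mathbf z}$.

*Moments.* The vectors $U$ and $V$ have mean zero. The diameter bound gives $\|U\|\le\kappa$, and $\|\boldsymbol\xi\|\le1$ gives $\|V\|\le\kappa$.

The spectrum $\mathbf a_{i,u,s}$ differs from $\Lambda(\mathbf e_s\text{ in block }i;\mathbf 0;\mathbf 0)$ by at most $\Lambda\tau\sqrt{3+\omega^2}\le\kappa\tau/2$. As $\|\boldsymbol\xi\|_1\le2$, we get $\|U-V\|\le\kappa\tau$. Telescoping the tensor powers gives $\Delta_d\le d\kappa^d\tau\le\tau(2\kappa)^d$.

The covariance of $\boldsymbol\xi$ is a multiple of $\mathbf I-\frac1r\mathbf 1\mathbf 1^T$, which $\mathbf O$ preserves. So the first parts of $U$ and $V$ have equal covariance. The remaining parts of each spectrum have norm at most $\kappa\delta/2$, and those of $U$ have norm at most $\kappa\delta$. Therefore $\Delta_2\le2\kappa^2\delta+\kappa^2\delta^2\le\delta(2\kappa)^2$. □

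### C. Proof of Lemma 2

Rescale so that $\sigma=1$, and write $\varphi=\varphi_1$. Let $\lambda$ be a finite signed measure with bounded support and moment tensors $\mathbf m_d(\lambda)$. The generating function of the Hermite polynomials gives

$$\frac{(\lambda*\varphi)(\mathbf y)}{\varphi(\mathbf y)}=\int e^{\langle\mathbf u,\mathbf y\rangle-\|\mathbf u\|^2/2}\,d\lambda(\mathbf u)=\sum_{d\ge0}F_d(\mathbf y),\qquad\|F_d\|_{L^2(\varphi)}=\frac{\|\mathbf m_d(\lambda)\|_F}{\sqrt{d!}}. \tag{13}$$

Here $F_d$ is a combination of Hermite polynomials of degree $d$, so the terms are orthogonal in $L^2(\varphi)$.

Let $P_U$ and $P_V$ be the laws of $U$ and $V$. By Jensen's inequality and $\mathbb EV=0$, we have $P_V*\varphi\ge e^{-\mathbb E\|V\|^2/2}\varphi$. Use this in the denominator of $\chi^2=\int(P_U*\varphi-P_V*\varphi)^2/(P_V*\varphi)$, and apply (13) to $\lambda=P_U-P_V$. This gives (8). □

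### D. Proof of Lemma 3

Again take $\sigma=1$, so that $R=1/(5N)$. Expectations and norms of functions of $\mathbf y$ refer to $\varphi$. We use Gaussian hypercontractivity [23, Ch. 5]: each term of (13) satisfies $\|F_d\|_q\le(q-1)^{d/2}\|F_d\|_2$ for $q\ge2$.

Firstly, we construct a signed solution. Let $D$ be the unit mass at the origin minus $P_U$, and define

$$\lambda_j=(P_V-P_U)*D^{*j},\qquad h_j=\frac{\lambda_j*\varphi}{\varphi},\qquad h=\sum_{j=0}^{N-1}h_j.$$

Since $P_U*D^{*j}=D^{*j}-D^{*(j+1)}$, the sum telescopes:

$$P_U*\big(\varphi(1+h)\big)=P_V*\varphi-\varphi h_N.$$

Secondly, we bound $h_j$ for $0\le j\le N$. The measure $\lambda_j$ is a convolution of $k=j+1\le2N$ factors, each with vanishing moments of orders 0 and 1. So $\mathbf m_d(\lambda_j)=0$ for $d<2k$. The moments of $D$ have norm at most $R^d$, and symmetrization does not increase the Frobenius norm. The multinomial expansion therefore gives $\|\mathbf m_d(\lambda_j)\|_F\le\zeta(kR)^d$.

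For $d\ge2k$ we have $d!\ge(d/e)^d\ge(2k/e)^d$. Also $eNkR^2\le2e/25<1/4$. Taking $q=2N$, we get

$$\|h_j\|_{2N}\le\zeta\sum_{d\ge2k}\frac{(2N)^{d/2}(kR)^d}{\sqrt{d!}}\le\zeta\sum_{d\ge2k}(eNkR^2)^{d/2}\le\frac\zeta2\,4^{-j}.$$

Hence $\|h\|_{2N}\le\zeta$. Moreover $\mathbb Eh=0$ and $\mathbb E[\mathbf yh]=0$, because $h$ has no Hermite terms of degree 0 or 1.

Finally, we repair $h$ where it is large. Let $f=h\cdot1(|h|>\eta/2)$. Since $\eta\ge8\zeta$,

$$\|f\|_2^2\le(\eta/2)^{2-2N}\zeta^{2N}\le(\eta/2)^2\,16^{-N}.$$

Define

$$\psi(\mathbf y)=\mathbb Ef+\sqrt{\pi/2}\,\sum_{l=1}^L\mathbb E[y_lf]\operatorname{sign}(y_l).$$

Then $\mathbb E\psi=\mathbb Ef$ and $\mathbb E[\mathbf y\psi]=\mathbb E[\mathbf yf]$. Furthermore $\|\psi\|_\infty\le3L\|f\|_2\le\eta/2$, because $3L\le4^N$.

Put $\nu=\varphi(1+h-f+\psi)$. It has integral one and mean zero, and $|h-f+\psi|\le\eta$ everywhere. So $\nu\in\mathcal N(1,\eta)$. Convolution with $P_U$ does not increase the $L^1$ norm, and therefore

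$$\int|P_U*\nu-P_V*\varphi|\le\|h_N\|_1+\|f\|_1+\|\psi\|_\infty\le4L\,4^{-N}.$$

Halving gives (9). □

### E. Proofs of Theorems 2 and 3 and Note 1

All the achievability statements follow from Theorem 1. For the lower bounds, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$\operatorname{TV}(P^{\otimes K},P'^{\otimes K})\le\sqrt{K\chi^2(P\|P')/2}. \tag{14}$$

*Statistical lower bound.* Use (6) with $N=1$, $\mathbf H=[1]$ and $\omega=5$. Then $L$, $m$ and $\kappa$ are absolute constants, and both scenes $S_0$ and $S_1$ satisfy (A1)–(A3). Let $\boldsymbol\mu_0$ be the mean of $S_0$, and put $U=\mathbf A_{S_1}\mathbf x-\boldsymbol\mu_0$ and $V=\mathbf A_{S_0}\mathbf x-\boldsymbol\mu_0$.

The first parts of $U$ and $V$ have mean zero and equal covariance, and their other parts have norm $O(\delta)$. So $\Delta_1,\Delta_2=O(\delta)$. As in Appendix B, both vectors have norm at most $\kappa$ and $\|U-V\|\le\kappa\tau$, so $\Delta_d\le\tau(2\kappa)^d$. Lemma 2 gives

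$$\chi^2=O(\delta^2/\sigma^2+\tau^2/\sigma^6)=O(\sigma^{-\theta_{\rm stat}}).$$

If $K=O(\sigma^\theta)$ with $\theta<\theta_{\rm stat}$, the distance (14) tends to zero as $\sigma\to\infty$. Success probability $2/3$ on both scenes would require a distance of at least $1/3$. This proves part 1 of Theorem 2.

*The source of hardness.* Valiant and Vazirani [24] gave a randomized polynomial-time map on Boolean formulas that preserves unsatisfiability. It sends a satisfiable formula to one with exactly one satisfying assignment, with inverse-polynomial probability. Hence NP $=$ RP if unique satisfying assignments can be found in randomized polynomial time.

Take a polynomial-size NAND circuit that reads the description of a formula and an assignment, and evaluates the formula. Introduce one binary unknown for each wire. A gate $w=\mathrm{NAND}(w',w'')$ is equivalent to the equation

$$w'+w''+2w-s=2,$$

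with a new binary unknown $s$ whose value is then determined. Add equations that fix the description wires and set the output to 1.

The resulting system $\mathbf H\mathbf z=\mathbf t$ has one binary solution for each satisfying assignment. The matrix $\mathbf H$ depends only on the length of the formula and its number of variables. For the library (6), the quantities $L$, $m$ and $\kappa$ are polynomial in the number $N$ of unknowns.

*The reduction.* Suppose that a polynomial-time algorithm achieves the exponent $\theta$ with a polynomial $p\ge1$. Take a formula with exactly one satisfying assignment, and let $\mathbf z$ be the corresponding solution. We will choose $\sigma$ polynomially large in $N$. We take it to be a power of two for which $\sigma^\alpha$, $\sigma^\beta$ and $\sigma^\gamma$ are integers, so that the library and parameters are rational.

Build the library (6), and compute $\boldsymbol\mu$ from $\mathbf t$ by Lemma 1. Generate $K=\lceil p\sigma^\theta\rceil$ independent imitations $\boldsymbol\mu+V+\sigma\mathbf g$, and run the algorithm on them. If it outputs a set $S_{\mathbf u}$ with $\mathbf H\mathbf u=\mathbf t$, read off the assignment.

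Each coordinate of an imitation has a bounded density. Sampling with polynomially many extra bits therefore produces the rounded pixels with total variation error at most $1/12$. The whole procedure takes polynomial time.

It remains to choose $\sigma$ so that the $K$ imitations are within total variation $1/6$ of a valid image of $S_{\mathbf z}$. The procedure then finds $\mathbf z$ with probability at least $2/3-1/6-1/12>1/3$, which gives NP $=$ RP.

*White noise.* Let $\theta<\theta_{\rm poly}$. For $\sigma\ge2\kappa$, (7) and (8) give

$$\chi^2\le e^{1/8}\Big(\frac{\delta^2}{2}\Big(\frac{2\kappa}\sigma\Big)^4+\Big(e-\frac52\Big)\tau^2\Big(\frac{2\kappa}\sigma\Big)^6\Big)\le(2\kappa)^6\sigma^{-\theta_{\rm poly}}.$$

Choose $\sigma\ge2\kappa$ with $\sigma^{\theta_{\rm poly}-\theta}\ge36\,p\,(2\kappa)^6$. A value polynomial in $N$ suffices. Then $K\chi^2\le1/18$, and (14) is at most $1/6$. This proves part 2 of Theorem 2.

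*Uncertain noise.* Let $\theta$ be arbitrary, with $\eta_0>0$ and $2\gamma<\theta_{\rm poly}$. Put $\Theta=10N\kappa$ and take $\sigma\ge\Theta$. With $R=\sigma/(5N)$ we have $2\kappa=(\Theta/\sigma)R\le R$. So (7) gives

$$\Delta_d\le\zeta R^d\quad(d\ge2),\qquad\zeta=\Theta^3\sigma^{-\theta_{\rm poly}/2}.$$

Choose $\sigma$ also to satisfy $\sigma^{\theta_{\rm poly}/2-\gamma}\ge8\Theta^3/\eta_0$. Again a polynomial value suffices, and now $\eta\ge8\zeta$.

For large $N$ we have $3L\le4^N$. Lemma 3 then supplies $\nu\in\mathcal N(\sigma,\eta)$ for which the true image and the imitations are within total variation $2KL\,4^{-N}$. This is below $1/6$ for large $N$, because $K$ and $L$ are polynomial in $N$. The algorithm must succeed for this $\nu$, and the reduction never needs to compute it. This proves Theorem 3.

*Note 1.* The library and parameters above depend only on the length of the formula and its number of variables. The results of preprocessing can therefore be supplied as polynomial-length advice. Randomized polynomial time with such advice equals P/poly, so we obtain NP $\subseteq$ P/poly. This proves part 1.

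For part 2, start from 3-SAT on $N_0$ variables and apply the same reductions. Then $N\ge N_0$, and $N,L,m,\kappa$ are polynomial in $N_0$. Choose $\sigma$ with $\log\sigma$ of order $\sqrt{N_0}$. For large $N_0$, all the conditions on $\sigma$ hold, and $L,m,\kappa\le(\log\sigma)^C$. Also $K=2^{O(\sqrt{N_0})}$, so $2KL\,4^{-N}\to0$. The reduction decides 3-SAT in randomized time $2^{O(\sqrt{N_0})}$, contrary to the hypothesis. □
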